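# BALANCED REPLAY FOR NEAR-OPTIMAL DATA ORDERING IN FINITE-SUM MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a multi-objective method can converge when it chooses only the order of the samples and the weights of the objectives. For $T$ passes over $K$ samples, Yang and Kwok state the rate $O((KT)^{-2/3}+1/T)$ for the squared Pareto stationarity of JoGBa. The second term dominates until $T$ is of order $K^2$. We remove it by ordering sample visits across epoch boundaries. With one order shared by all objectives, $N$ plain weighted-gradient steps in dimension $d$ attain
$$\tilde O\big(\min\{r^{1/3}N^{-2/3},\,N^{-1/2}\}\big),\qquad r=\min\{d,K\}.$$
The number of objectives enters only through logarithms, and a descent inequality holds for all objectives at once. A lower bound valid for every order and every choice of weights shows that this rate is optimal up to logarithms. We also give a counterexample to the JoGBa theorem as stated, and prove a corrected version for epoch-wise permutations.

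## 1 INTRODUCTION

Training one model for several tasks, or for several criteria such as accuracy and fairness, leads to the problem
$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=[\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1K\sum_{i=1}^K\ell_m(w;\xi_i).\tag{1}$$
Dynamic weighting methods such as MGDA (Désidéri, 2012; Sener & Koltun, 2018) combine the gradients of the objectives so that none is sacrificed to the others. Their incremental form is
$$w_{k+1}=w_k-\alpha_k\sum_{m=1}^M\lambda_{k,m}\nabla\ell_m(w_k;\xi_{\pi^m(k)}),\tag{2}$$
where $\lambda_k$ lies in the probability simplex $\Delta^M$ and $\pi^m$ is the sample order of objective $m$.

Yang & Kwok (2025) asked how much the orders in (2) can help. Their method, JoGBa, builds one permutation per objective in each epoch by vector balancing. Their Theorem 3.9 bounds the average squared Pareto stationarity after $T$ epochs by
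$$O\Big(\big(\tfrac{AM}{KT}\big)^{2/3}+\tfrac{\sqrt M}{T}+\tfrac{A\sqrt M}{KT}\Big),\tag{3}$$
where $A$ is an assumed $\ell_\infty$ balancing constant. Because of the middle term, (3) never improves on the $O(1/T)$ rate of full-batch MGDA. Its proof also does not account for the bias of weights computed from the current samples.

In this paper we keep the update (2) and the budget of $KT$ sample visits, but let the order cross epoch boundaries. A sample is sometimes repeated at once, which keeps the accumulated noise small. A few samples are replayed after longer delays, which reveals how the full gradients have changed. The weights then correct the remaining error.

The contributions are the following.

- **A faster rate (Theorem 3.6).** We obtain $\tilde O(r^{1/3}(KT)^{-2/3})$, with no $1/T$ term, no balancing assumption and no polynomial factor in $M$. Once $T$ is at least logarithmic in $K$, no sample is used more than $T$ times.
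- **A matching lower bound (Theorem 3.7).** It holds for every sequence (2) with step sizes at most the inverse smoothness constant, even one chosen with full knowledge of the problem. In particular, the factor $r^{1/3}$ is necessary.
- **A correction for permutations (Proposition 3.3 and Theorem 3.5).** With per-sample MGDA weights, (3) fails on one instance for every choice of permutations. With our weights, one shared permutation per epoch gives its rate in $K$ and $T$, independently of $M$.

## 2 RELATED WORKS

### 2.1 Permutation-based SGD for Finite-Sum Optimization

For one smooth nonconvex objective, sampling with replacement gives the rate $O((KT)^{-1/2})$. Random reshuffling gives $O(K^{-1/3}T^{-2/3}+1/T)$ (Mishchenko et al., 2020). Lu et al. (2022a) analyze general sample sequences. GraB (Lu et al., 2022b) uses balancing to improve the first term of the reshuffling rate to $(KT)^{-2/3}$, up to a balancing factor, and retains the $1/T$ term. Lower bounds for arbitrary permutations were proved for strongly convex problems by Cha et al. (2023). The nonconvex lower bounds of Drori & Shamir (2020) concern SGD with random noise.

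Our repetition rule adapts the linear feedback of the self-balancing walk (Alweiss et al., 2021), in the spirit of online thinning (Dwivedi et al., 2019). The additional fact we need is that the rule tolerates adaptive errors in its inputs (Lemma A.1).

### 2.2 Gradient-based Multi-objective Optimization

The bias of stochastic MGDA weights is well known (Liu & Vicente, 2021; Zhou et al., 2022). Double sampling controls it and gives the rate $O(N^{-1/2})$ (Chen et al., 2024). Chen (2026) shows that gradient errors enter the analysis of MGDA only quadratically when the step is taken along the estimated gradients. We apply that argument to a virtual sequence of the kind used in error feedback (Karimireddy et al., 2019).

Variance-reduced methods attain the rate $N^{-2/3}$ without a dimension factor (Fernando et al., 2024; Zhuo et al., 2026), and $\sqrt K/N$ on finite sums (Liu et al., 2025). They move along a gradient estimator, so they are not of the form (2), and we do not improve their oracle complexity. Our gradient estimate borrows from SPIDER (Fang et al., 2018) and nested variance reduction (Zhou et al., 2018). It is used only to choose samples and weights.

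## 3 PROPOSED METHOD

Write $\nabla\ell(w;\xi)$ and $\nabla\mathcal L(w)$ for the $d\times M$ gradient matrices. Vector norms are Euclidean. The norm of a matrix is its largest column norm, so $\|G\lambda\|\le\|G\|$ for $\lambda\in\Delta^M$. The letters $C$ and $c$ denote positive universal constants.

### 3.1 Shared Ordering with Corrected Weights

We use a constant step size $\alpha$, group the steps into blocks of length $B$, and put $\eta=\alpha B$. Block $j$ starts at a point $a_j$, with $a_1=w_1$, and has an estimate $V_j$ of $\nabla\mathcal L(a_j)$. Starting from $u_0=0$, it uses the weights
$$\lambda_j\in\arg\min_{\lambda\in\Delta^M}\|V_j\lambda+u_{j-1}/B\|,\qquad v_j=V_j\lambda_j.\tag{4}$$
Its $k$-th step is $w\leftarrow w-\alpha g_{j,k}$, where $g_{j,k}=\nabla\ell(w;\xi)\lambda_j$ for the current sample $\xi$. Define
$$u_{j,k}=\sum_{i\le k}(g_{j,i}-v_j),\qquad u_j=u_{j,B},\qquad x_j=a_j+\alpha u_{j-1}.$$
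Thus $u_j$ records how far block $j$ missed its target. The shift in (4) passes this error to the next block. As a result, the computable checkpoints $x_j$ follow an inexact MGDA iteration.

### 3.2 Sample Ordering by Repetition and Replay

Fix a budget $N\ge5$, a positive integer $n\le N/5$, and a logarithmic integer parameter $\Lambda$. Set $B=4n$ and $J=\lfloor (N-n)/B\rfloor$. Let $Q$ be the largest power of two not exceeding $\max\{1,n/(r\Lambda)\}$. For each *scale* $q\in\{1,2,4,\dots,Q\}$, split the blocks into *windows* $I_{q,k}=\{(k-1)q+1,\dots,kq\}$.

**Sample list.** Block $j$ has a list of $B$ draws, independent given the past, in this order:

1. $n$ *recorded* draws, uniform on the data set.
2. For each $q<Q$ such that $j\in I_{q,k}$ with $k\ge2$, a group of $q\Lambda$ *replays*, each uniform among the $qn$ recorded draws of $I_{q,k-1}$.
3. Uniform draws from the data set to fill the list.

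There are at most $n$ replays. Each draw will take one or two steps, so the first two groups are always processed.

**Gradient estimate.** The gradient of a draw means the gradient matrix computed at its first step. Let $D_{q,k}$ be the average, over the $q^2\Lambda$ scale-$q$ replays in $I_{q,k}$, of the gradient of the replay minus the gradient of the original draw. When $I_{q,k}$ ends, compute the following, from large scales to small:
$$\hat G_{q,k}=\begin{cases}\text{mean gradient of the recorded draws of }I_{q,k},& q=Q\text{ or }k=1,\\ \hat G_{2q,k/2}+\tfrac12D_{q,k},& q<Q,\ k\text{ even},\\ \hat G_{q,k-1}+D_{q,k},& q<Q,\ k\ge3\text{ odd}.\end{cases}\tag{5}$$

**Repetition.** Let $\phi(t)$ be $t/\kappa$ clipped to $[-\frac12,\frac12]$, where $\kappa=192\sigma^2\Lambda$ and $\sigma$ is the noise bound of Assumption 3.2.

**Algorithm 1: Balanced Replay.**

1. Let $V_1$ be the mean gradient of $n$ uniform samples at $w_1$. Set $w\leftarrow w_1$.
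2. For $j=1,\dots,J$:
   - Compute $\lambda_j$ and $v_j$ by (4), draw the list, and set $u\leftarrow0$.
   - For each listed sample $\xi$, stopping as soon as the block has made $B$ steps:
     - Set $g\leftarrow\nabla\ell(w;\xi)\lambda_j$ and $p\leftarrow\frac12-\phi(\langle u,g-v_j\rangle)$.
     - Step: $w\leftarrow w-\alpha g$ and $u\leftarrow u+g-v_j$.
     - With probability $p$, recompute $g$ for $\xi$ at the new $w$ and step once more.
   - Set $u_j\leftarrow u$ and $V_{j+1}\leftarrow\hat G_{1,j}$.

The algorithm evaluates at most $N$ gradient matrices. After line 1, every evaluation is used for a step of the form (2).

### 3.3 Theoretical Analysis

**Definition 3.1 (Pareto stationarity).** Let $\mathcal P(w)=\min_{\lambda\in\Delta^M}\|\nabla\mathcal L(w)\lambda\|$. Let $\mathcal P_j$ be the largest value of $\mathcal P$ at an iterate of block $j$.

A bound on the average of $\mathcal P_j^2$ covers both the average over block starts and the average over all steps. We use the three regularity assumptions of Yang & Kwok (2025).

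**Assumption 3.2.** For all $m$, $w$ and $\xi$:

- $\|\nabla\ell_m(w;\xi)\|\le f$;
- $\nabla\ell_m(\cdot\,;\xi)$ is $L$-Lipschitz;
- $\|\nabla\ell_m(w;\xi)-\nabla\mathcal L_m(w)\|\le\sigma$.

We take $0<\sigma\le f$ without loss of generality. Let $\Delta>0$ be a finite upper bound on the smallest gap $\min_m(\mathcal L_m(w_1)-\inf\mathcal L_m)$. The gap used by Yang and Kwok is one such bound.

We first show that the weights of JoGBa have to be changed.

**Proposition 3.3.** *There is an instance with $d=1$, $M=2$ and $K=3$ that satisfies Assumption 3.2, is bounded below, and has the following property. Run (2) with a constant $\alpha\le1$, the MGDA weights of the current sample gradients, and arbitrary permutations in each epoch. Then $\mathcal P(w_k)=1$ for every $k$.*

Appendix A.1 gives the instance. Greedy balancing has $A=1$ in dimension one, so this contradicts (3).

Both of our upper bounds rest on one deterministic inequality. Let $\rho_j$ be the largest distance from $a_j$ to an iterate of block $j$, including $a_{j+1}$. For $\theta\in(0,1]$, put $U_0=0$ and
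$$E_j=\|V_j-\nabla\mathcal L(a_j)\|,\qquad U_j=\frac1B\max\Big\{\|u_j\|,\ \theta\max_k\|u_{j,k}\|\Big\}.$$

**Proposition 3.4.** *Use the weights (4) with $\eta=\theta/(10\Gamma L)$, where $\Gamma\ge1$. Suppose that, for some $t$ and $R_t\ge0$,*
$$\sum_{j\le t}(E_j^2+U_j^2)\le\Gamma^2L^2\sum_{j\le t}\rho_j^2+R_t.\tag{6}$$
*Then every objective $m$ satisfies*
$$\mathcal L_m(x_{t+1})\le\mathcal L_m(w_1)-\frac{\eta}{12}\sum_{j\le t}\mathcal P_j^2+7\eta R_t.\tag{7}$$

This is proved in Appendix A.5.

We apply it first to ordinary epochs. Let $A_2\in[1,K]$ be such that any $K$ vectors in the unit ball of $\mathbb R^d$ with sum zero can be ordered with all partial sums of norm at most $A_2$. One may take $A_2=O(\sqrt{r+\log K})$ (Banaszczyk, 2012), and a recent preprint removes the logarithm (OpenAI, 2026).

Take $B=K$, so that blocks are epochs. Let $G_i$ be the gradient matrix of sample $i$ from the previous epoch, initially computed at $w_1$. Let $V_j$ be the mean of the $G_i$ and choose $\lambda_j$ by (4). Visit the samples in the order that the definition of $A_2$ provides for the vectors $G_i\lambda_j-v_j$.

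**Theorem 3.5 (Permutations).** *Let Assumption 3.2 hold. With $\theta=\min\{1,(K^2L\Delta/(A_2^2\sigma^2T))^{1/3}\}$ and $\alpha=\theta/(80KL)$, this method satisfies*
$$\frac1T\sum_{j=1}^T\mathcal P_j^2\le C\Big[\Big(\frac{A_2\sigma L\Delta}{KT}\Big)^{2/3}+\frac{L\Delta}{T}\Big].$$
*Moreover, (7) holds for all $t\le T$ with $R_t=3t(\theta A_2\sigma/K)^2$.*

The proof appears in Appendix A.2. Our main result removes the term $L\Delta/T$. Define
$$\mathcal R(N)=\min\Big\{\Big(\frac{\sqrt r\,\sigma L\Delta}{N}\Big)^{2/3},\ \sigma\sqrt{\frac{L\Delta}{N}}\Big\}.$$

**Theorem 3.6 (Balanced Replay).** *Let Assumption 3.2 hold, and let $N\ge5$ and $\delta\in(0,1)$. For suitable universal constants $C_0$ and $C_1$, set*
$$\Lambda=\Big\lceil C_0\log\frac{MNf}{\sigma\delta}\Big\rceil,\qquad n=\min\Big\{\Big\lceil\frac{N\mathcal R(N)}{L\Delta}\Big\rceil,\Big\lfloor\frac N5\Big\rfloor\Big\},\qquad \alpha=\frac1{40C_1\Lambda Ln}.$$
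*With probability at least $1-\delta$, Algorithm 1 has the following three properties.*

*(a) Its iterates satisfy*
$$\frac1J\sum_{j=1}^J\mathcal P_j^2\le C\Lambda^2\Big(\mathcal R(N)+\frac{L\Delta+\sigma^2}{N}\Big).$$

*(b) For every objective $m$ and every $t\le J$,*
$$\mathcal L_m(x_{t+1})\le\mathcal L_m(w_1)-\frac\eta{12}\sum_{j\le t}\Big[\mathcal P_j^2-C\Lambda^2\Big(\mathcal R(N)+\frac{\sigma^2}N\Big)\Big]+C\alpha\sigma^2\Lambda^2.$$

*(c) No sample is evaluated more than $12N/K+8\log(4K/\delta)$ times.*

The proof appears in Appendix A.3. Pareto stationarity alone can be reached by optimizing one objective and ignoring the rest. Part (b) shows that all objectives share the progress.

To compare with (3), let $T\ge16\log(4K/\delta)$ and $N=\lfloor KT/24\rfloor\ge5$. By (c), the run is an initial segment of a rearrangement of $T$ epochs. By (a), its rate is $\tilde O(r^{1/3}(KT)^{-2/3})$. For example, fix $d$ and let $T$ be of order $\log K$. Then (3) is of order $1/\log K$, sampling with replacement gives $\tilde O(K^{-1/2})$, and Theorem 3.6 gives $\tilde O(K^{-2/3})$.

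The dimension does not appear in (3) because Lemma C.1 of Yang & Kwok (2025) bounds Euclidean gradient differences by $\ell_\infty$ distances. Under Euclidean smoothness, that step costs a factor $\sqrt d$. The next theorem shows that a dimension factor cannot be avoided.

**Theorem 3.7 (Lower bound).** *Let $d\ge4$, $K\ge2$, $M,N\ge1$ and $L,\sigma,\Delta>0$. There is an instance satisfying Assumption 3.2, with $f\le\sigma+C\sqrt{L\Delta}$ and smallest gap at most $\Delta$ at $w_1=0$, on which every sequence (2) with $0\le\alpha_k\le1/L$ satisfies*
$$\min_{k\le N}\mathcal P(w_k)^2\ge c\min\Big\{L\Delta,\ \mathcal R(N)+\frac{L\Delta}N\Big\}.$$
*The orders $\pi^m$ are arbitrary and may repeat samples.*

The proof appears in Appendix A.4. If $N\ge(\sigma^2/(L\Delta))^2$, then $\sigma^2/N\le\mathcal R(N)+L\Delta/N\le2L\Delta$. In this range, Theorems 3.6 and 3.7 agree up to the factor $C\Lambda^2$.

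## 4 CONCLUSION

Up to logarithms and an initial term $\sigma^2/N$, the best rate that sample orders and simplex weights can achieve with step sizes at most $1/L$ is $\mathcal R(N)+L\Delta/N$. One shared order attains it while making progress on all objectives. That order crosses epoch boundaries. When each epoch must be a permutation, our bound has the optimal leading term for large $T$, up to a logarithm, but keeps the $1/T$ term. The results are theoretical, and we have not evaluated the method empirically.

## A PROOFS

### A.1 Proof of Proposition 3.3

Let $\psi'(w)=\min\{1,\max\{0,w+4\}\}$ and $w_1=0$. Define
$$\ell_m(w;\xi_i)=\psi(w)+(b_{m,i}-1)w,\qquad b_1=(-3,3,3),\quad b_2=(-3,-3,9).$$
Both objectives equal $\psi$, which is bounded below, and Assumption 3.2 holds. On $[-3,\infty)$ the sample gradients are $b_{m,i}$, and $\mathcal P=1$.

For two scalars, MGDA returns zero if their signs differ, and otherwise the one of smaller absolute value. If an epoch pairs the entry $-3$ of $b_1$ with $9$, all three directions vanish. Otherwise the pairs are $(-3,-3)$, $(3,-3)$ and $(3,9)$, with directions $-3$, $0$ and $3$ in some order. In either case, the iterates stay in $[-3\alpha,3\alpha]$ and return to $0$ at the end of the epoch. ∎

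### A.2 Proof of Theorem 3.5

Put $\rho_0=0$ and $a_0=a_1$. Each $G_i$ was computed within distance $\rho_{j-1}$ of $a_{j-1}$. Hence $E_j\le2L\rho_{j-1}$ and $\|G_i\lambda_j-v_j\|\le\sigma+2L\rho_{j-1}$.

The gradient of sample $i$ in epoch $j$ differs from $G_i$ by at most $L(2\rho_{j-1}+\rho_j)$. The vectors $G_i\lambda_j-v_j$ sum to zero, and their partial sums have norm at most $A_2(\sigma+2L\rho_{j-1})$. Since $A_2\le K$,
$$U_j\le\theta A_2\sigma/K+4L\rho_{j-1}+L\rho_j.$$
So (6) holds with $\Gamma=8$ and the stated $R_t$. Applying (7) to the objective with the smallest gap gives
$$\frac1T\sum_j\mathcal P_j^2\le C\Big(\frac{L\Delta}{\theta T}+\frac{\theta^2A_2^2\sigma^2}{K^2}\Big).$$
Substituting $\theta$ finishes the proof. ∎

### A.3 Proof of Theorem 3.6

We use Lemmas A.1–A.3 below. Write
$$h(w;\xi)=\nabla\ell(w;\xi)-\nabla\mathcal L(w),\qquad \tau=\frac{\sigma}{LN},\qquad \mu=\frac{\sigma\Lambda\sqrt{\min\{r,n\}}}{n}.$$
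Steps 1 and 2 use only $\alpha\le1/L$, so their constants do not depend on $C_1$.

**Step 1: balancing error.** Condition on the history before block $j$. For the $i$-th listed sample $\xi^{(i)}$, let
$$z_i=\big(h(a_j;\xi^{(i)})-\mathbb E\,h(a_j;\xi^{(i)})\big)\lambda_j.$$
These vectors are independent, centered, and of norm at most $2\sigma$. They lie in the span of the $K$ vectors $h(a_j;\xi)\lambda_j$, which has dimension at most $r$. Each step made with this draw satisfies
$$\|(g-v_j)-z_i\|\le L\rho_j+E_j+\|\mathbb E\,h(a_j;\xi^{(i)})\|.$$
The last term vanishes unless the draw is a replay. For a replay at scale $q$, it is at most $C\sigma\sqrt{r\Lambda/(qn)}$ on the event of Lemma A.2. Replays occur only when $Qr\Lambda\le n$, so these terms sum to at most
$$\sum_{q<Q}q\Lambda\cdot C\sigma\sqrt{\frac{r\Lambda}{qn}}\le C\sigma\Lambda.$$

Apply Lemma A.1 with $s=2\sigma$, continuing the process with error-free inputs after the block stops. Take a union bound over the blocks, and intersect with the event of Lemma A.3, which includes that of Lemma A.2. With probability at least $1-\delta/2$,
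$$U_j\le C(\mu+E_j+L\rho_j)\qquad\text{for all }j.\tag{8}$$

**Step 2: estimation error.** Since $Q\ge\max\{1,n/(2r\Lambda)\}$, we have $\sigma^2\Lambda/(nQ)\le2\mu^2$. Also $\sum_{j\le J}1/j\le\Lambda$ and $\Lambda L\tau\le\mu$.

Each moving sum in Lemma A.3 is a convolution whose coefficients add up to $4$, so it has norm at most $4$ on $\ell_2$. There are at most $\Lambda$ scales. The triangle inequality in $\ell_2$ therefore gives, for all $t\le J$,
$$\sum_{j\le t}E_j^2\le C\Lambda^2L^2\sum_{j\le t}\rho_j^2+C\Big(t\mu^2+\frac{\sigma^2\Lambda^2}{n}\Big).$$
Together with (8), this is (6) with $\theta=1$, $\Gamma=C_1\Lambda$ and $R_t=C(t\mu^2+\sigma^2\Lambda^2/n)$, for a large enough $C_1$.

**Step 3: choice of $n$.** Let
$$n_*=\frac{N\mathcal R(N)}{L\Delta}=\min\Big\{\Big(\frac{r\sigma^2N}{L\Delta}\Big)^{1/3},\Big(\frac{\sigma^2N}{L\Delta}\Big)^{1/2}\Big\}.$$
If $n\ge n_*$, then $\mu^2\le\Lambda^2\sigma^2\min\{r/n_*^2,1/n_*\}\le\Lambda^2\mathcal R(N)$. Otherwise $n\ge N/10$, and $\mu^2\le10\Lambda^2\sigma^2/N$. Proposition 3.4 now gives (b).

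Apply (7) at $t=J\ge N/(10n)$ to the objective with the smallest gap:
$$\frac1J\sum_j\mathcal P_j^2\le C\Big(\frac{\Lambda L\Delta n}{N}+\mu^2+\frac{\sigma^2\Lambda^2}{N}\Big).$$
Since $n\le n_*+1$, part (a) follows.

**Step 4: sample usage.** By Chernoff's bound, a sum of independent Bernoulli variables with mean $b$ exceeds $2b+t$ with probability at most $e^{-t}$. Take $t=\log(4K/\delta)$.

Fix a sample, and let $X$ count its occurrences among the initial draws and the listed draws other than replays. Then $X\le2N/K+t$, except with probability $e^{-t}$. Given these draws, the replays are independent. The expected number of them equal to this sample is at most $X\sum_{q<Q}q\Lambda/n\le X$. So at most $2X+t$ replays equal it, except with probability $e^{-t}$.

Each draw is evaluated at most twice, for a total of at most $12N/K+8t$. A union bound over the samples proves (c) with failure probability $\delta/2$. ∎

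### A.4 Proof of Theorem 3.7

We build a sequence of barriers that can be crossed only inside a narrow tube. The sample noise forces small steps on any trajectory that stays in the tube.

**Step 1: the instance.** Let $X\ge16$ and $s>0$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,\max\{0,X+1-x\}\}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $x\in\mathbb R$ and $u\in\mathbb R^p$, let
$$F(x,u)=-\psi(x)+42(1+\sin x)\chi(\|u\|)+2\sqrt{1+\|u\|^2}.$$
There is a universal $L_0\ge240$ such that $\nabla F$ is $L_0$-Lipschitz and $\|\nabla F\|\le L_0/10$. Also $F(0,0)-\inf F\le X+1$.

For $x\le X$ we have $\|\nabla F\|\ge1$. Indeed, $\partial_xF=-1$ if $\|u\|\le1$, and otherwise the radial derivative in $u$ is at least $\sqrt2$.

Suppose that $s^2\ge2L_0^2$, and set $p=\min\{d-2,K,\lfloor s^2/L_0^2\rfloor\}\ge2$. Split the samples as evenly as possible into $p$ types. Their frequencies satisfy $1/(2p)\le\nu_l\le3/4$. Give type $l$ the noise $z_l=\frac s2(e_l-\nu)$, where $e_l$ is a coordinate vector. The noise averages to zero, and $s/8\le\|z_l\|\le s/\sqrt2$. If $s^2<2L_0^2$, take $p=2$ and zero noise instead.

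For $w=(x,y,u)$, with any further coordinates unused, and a sample of type $l$, define
$$\ell_1=F(x,u)+\langle z_l,u\rangle,\qquad \ell_m=-y\quad(m\ge2).$$
The gradient of $\mathcal L_1$ is orthogonal to the others, so $\mathcal P\ge1/2$ whenever $x\le X$.

Consider (2) with $\alpha_k\le1/L_0$, and put $\gamma_k=\alpha_k\lambda_{k,1}$. Then
$$x_{k+1}=x_k-\gamma_k\partial_xF,\qquad u_{k+1}=u_k-\gamma_k(\nabla_uF+z_{l_k}).$$
Each step moves $x$ by at most $1/10$, so passing $X$ takes at least $10X$ steps. In Steps 2 and 3 we assume $s^2\ge2L_0^2$. Then $\|\nabla F\|\le s/(10\sqrt p)$, and hence
$$\gamma_ks/20\le\|u_{k+1}-u_k\|\le\gamma_ks.\tag{9}$$

**Step 2: progress within a barrier.** A *barrier* is an interval $[2\pi i-1,2\pi i+1]\subset(0,X]$ with $i$ an integer. Call step $k$ *inner* if $\|u_k\|\le2$, and define
$$\Phi_k=x_k-\frac{20}{s}(\|u_k\|-2)_+.$$
Let $x_k$ lie in a barrier, so that $\cos x_k\ge1/2$.

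- If the step is not inner, then $\partial_xF\ge20$. By (9), $\Phi_{k+1}\le\Phi_k$.
- If it is inner, then $x_{k+1}-x_k\le\gamma_k$ and $\|u_{k+1}\|-2\ge\gamma_ks/20-4$. Hence $\Phi_{k+1}-\Phi_k\le\min\{\gamma_k,80/s\}$.

Consider at most $p/2$ consecutive steps that start in the barrier. At least $p/2$ types are not used for objective 1 in these steps. Let $e$ be the normalized indicator vector of the unused types. Every used type satisfies $\langle e,z_l\rangle\le-s/(6\sqrt p)$. Each of these steps therefore satisfies
$$\langle e,u_{k+1}-u_k\rangle\ge\frac{\gamma_ks}{15\sqrt p}.$$
If the group has inner steps, let $k_1$ and $k_2$ be the first and the last. Since $\|u_{k_2}-u_{k_1}\|\le4$, we get $\sum_{k_1\le k<k_2}\gamma_k\le60\sqrt p/s$. In all cases the group raises $\Phi$ by at most
$$\frac{60\sqrt p+80}{s}\le\frac{120\sqrt p}{s}\le\frac12.\tag{10}$$

**Step 3: crossing a barrier.** Let $k''$ be the first index with $x_{k''}>2\pi i+1$. Let $k'-1$ be the last earlier index at which $x<2\pi i-1$. Then $x_k$ lies in the barrier for $k'\le k<k''$, and $\Phi_{k'}\le2\pi i-0.9$. Step $k''-1$ increases $x$, so it is inner, and $\Phi_{k''-1}\ge2\pi i+0.9$.

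Split the steps $k',\dots,k''-2$ into groups of length $\lfloor p/2\rfloor\ge p/3$ and one remainder. By (10), there are at least $s/(120\sqrt p)$ full groups. The crossing thus takes at least $s\sqrt p/360$ steps.

There are at least $X/16$ barriers. Combining this with the bound $10X$, for every $s>0$ we have $\mathcal P(w_k)\ge1/2$ whenever
$$k\le cX\big(1+\min\{s\sqrt r,s^2\}\big).$$

**Step 4: scaling.** For $\epsilon^2\le L\Delta/(128L_0)$, take $s=\sigma/(2\epsilon)$ and $X=L\Delta/(8L_0\epsilon^2)$. Replace each loss $\ell(w)$ by
$$\frac{4\epsilon^2L_0}{L}\,\ell\Big(\frac{Lw}{2\epsilon L_0}\Big).$$
The new instance has smoothness $L$, noise at most $\sigma$, gradients of norm at most $\sigma+C\epsilon$, and smallest gap at most $\Delta$. Step sizes at most $1/L$ correspond to step sizes at most $1/L_0$ above. Therefore $\mathcal P(w_k)\ge\epsilon$ whenever
$$k\le c\,\frac{L\Delta}{\epsilon^2}\Big(1+\min\Big\{\frac{\sigma\sqrt r}{\epsilon},\frac{\sigma^2}{\epsilon^2}\Big\}\Big).$$
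The right side is at least $N$ when $\epsilon^2$ is a small enough universal multiple of $\min\{L\Delta,\mathcal R(N)+L\Delta/N\}$. ∎

### A.5 Technical Lemmas

**Proof of Proposition 3.4.** Let $p_j=v_j+u_{j-1}/B$. From $a_{j+1}=a_j-\eta v_j-\alpha u_j$ we get $x_{j+1}=x_j-\eta p_j$.

By (4), $p_j$ is the minimum-norm point in the convex hull of the columns of $V_j$ shifted by $u_{j-1}/B$. Each shifted column thus has inner product at least $\|p_j\|^2$ with $p_j$. The $m$-th shifted column differs from $\nabla\mathcal L_m(x_j)$ by at most
$$E_j+U_{j-1}+L\eta U_{j-1}\le E_j+2U_{j-1}.$$
Smoothness, $L\eta\le1/10$ and Young's inequality give
$$\mathcal L_m(x_{j+1})\le\mathcal L_m(x_j)-\frac\eta2\|p_j\|^2+5\eta(E_j^2+U_{j-1}^2).\tag{11}$$

Put $\Sigma=\sum_{j\le t}\|p_j\|^2$ and $S=\sum_{j\le t}(E_j^2+U_j^2)$. The iterate after $k$ steps of block $j$ is $a_j-\alpha kv_j-\alpha u_{j,k}$. Hence
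$$\Gamma L\rho_j\le\tfrac1{10}(\|p_j\|+U_{j-1}+U_j).$$
Now (6) gives $S\le0.03(\Sigma+2S)+R_t$, so $S\le\Sigma/30+1.1R_t$. Summing (11) yields
$$\mathcal L_m(x_{t+1})\le\mathcal L_m(w_1)-\eta\Sigma/3+5.5\eta R_t.$$
Finally,
$$\mathcal P_j\le\|v_j\|+E_j+L\rho_j\le1.1\|p_j\|+1.1U_{j-1}+E_j+0.1U_j.$$
By Cauchy–Schwarz, $\sum_{j\le t}\mathcal P_j^2\le3.5(\Sigma+2S)\le4\Sigma+8R_t$. This proves (7). ∎

**Lemma A.1 (Balancing by repetition).** *Let $z_1,\dots,z_B$ be centered random vectors of norm at most $s$ in a fixed subspace of dimension at most $r$. Suppose that each $z_i$ is independent of the history before round $i$. Let $\Lambda\ge1$ and define $\phi$ with $\kappa=48s^2\Lambda$.*

*In round $i$, a vector $\hat z_i$ is given. Conditionally on the history, $z_i$ and $\hat z_i$, a coin $\beta_i\in\{0,1\}$ has mean $\frac12-\phi(\langle u_{i-1},\hat z_i\rangle)$. Set $u_0=0$ and $u_i=u_{i-1}+\hat z_i+\beta_i\hat z_i'$. The vectors $\hat z_i$ and $\hat z_i'$ may depend on everything revealed before them. Let*
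$$\omega_i=\max\{\|\hat z_i-z_i\|,\ \beta_i\|\hat z_i'-z_i\|\}.$$
*With probability at least $1-4B^2e^{-\Lambda}$, all the vectors $u_i$ and $u_{i-1}+\hat z_i$ have norm at most*
$$49s\Lambda\sqrt{\min\{r,B\}}+4\sum_{i\le B}\omega_i.$$

*Proof.* Let $\zeta_i$ be $\beta_i$ minus its conditional mean. We compare $u_i$ with the linear process
$$y_0=0,\qquad y_i=y_{i-1}+\big(\tfrac32-\langle y_{i-1},z_i\rangle/\kappa+\zeta_i\big)z_i.$$

*The linear process is small.* We claim that
$$\mathbb E\,e^{\langle v,y_i\rangle}\le e^{3\kappa\|v\|^2}\qquad\text{whenever }\|v\|\le\frac1{3s}.$$
Put $Z=\langle v,z_i\rangle$ and $v'=v-Zz_i/\kappa$. Then
$$\|v'\|^2\le\|v\|^2-Z^2/\kappa,\qquad \langle v,y_i\rangle=\langle v',y_{i-1}\rangle+\tfrac32Z+\zeta_iZ.$$
Apply Hoeffding's lemma to $\zeta_i$. Then condition on $z_i$, which is independent of $y_{i-1}$, and use induction on $i$. This gives
$$\mathbb E\,e^{\langle v,y_i\rangle}\le e^{3\kappa\|v\|^2}\,\mathbb E\,e^{\frac32Z-\frac{23}8Z^2}\le e^{3\kappa\|v\|^2}\,\mathbb E\big(1+\tfrac32Z\big).$$
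The last step uses $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Since $\mathbb EZ=0$, the claim follows.

Taking $v=\pm e/(12s)$ for a unit vector $e$ gives $\Pr(|\langle e,y_i\rangle|>24s\Lambda)\le2e^{-\Lambda}$. Apply this to $y_{i-1}$ in the direction of $z_i$. If $r\le B$, also apply it to each $y_i$ along an orthonormal basis of the subspace. Outside an event of probability $4B^2e^{-\Lambda}$, all these bounds hold.

In particular, $|\langle y_{i-1},z_i\rangle|\le\kappa/2$ for every $i$. This implies $\|y_i\|^2\le\|y_{i-1}\|^2+4\kappa$, which handles the case $r>B$. In both cases,
$$\max_i\|y_i\|\le Y:=24s\Lambda\sqrt{\min\{r,B\}}.$$

*The two processes stay close.* Work on this event. Put $t_i=u_i-y_i$ and
$$\psi_i=\phi(\langle u_{i-1},\hat z_i\rangle)-\phi(\langle y_{i-1},z_i\rangle).$$
The second term is not clipped, so $\|t_i-(t_{i-1}-\psi_iz_i)\|\le2\omega_i$. The function $\phi$ is nondecreasing and $1/\kappa$-Lipschitz, and $|\psi_i|\le1$. Therefore
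$$\kappa\psi_i^2\le\psi_i\big(\langle u_{i-1},\hat z_i\rangle-\langle y_{i-1},z_i\rangle\big)\le\psi_i\langle t_{i-1},z_i\rangle+\|u_{i-1}\|\omega_i.$$
Let $b=\max\{\|t_{i-1}\|,Y\}$, so that $\|u_{i-1}\|\le2b$. Since $s^2\le2\kappa$,
$$\|t_{i-1}-\psi_iz_i\|^2\le\|t_{i-1}\|^2+2\|u_{i-1}\|\omega_i\le(b+2\omega_i)^2.$$
Thus $\max\{\|t_i\|,Y\}\le b+4\omega_i$. By induction, $\|u_i\|\le2Y+4\sum_{i'\le i}\omega_{i'}$. The intermediate sums are covered by $\|\hat z_i\|\le s+\omega_i$. ∎

The last two lemmas concern Algorithm 1 with $\alpha\le1/L$ and $C_0$ large, and use $h$ and $\tau$ from Appendix A.3. We need the following inequality (Pinelis, 1994, Theorem 3.5). If $S$ is a sum of $k$ martingale differences in a Euclidean space, each of norm at most $b$, then
$$\Pr\big(\|S\|>b\sqrt{2kx}\big)\le2e^{-x}.\tag{12}$$
We apply it to matrices column by column.

All iterates lie in the ball $W$ of radius $Nf/L$ about $w_1$. For an interval $I$ of blocks, let $S_I(w)$ be the sum of $h(w;\xi)$ over its $|I|n$ recorded draws.

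**Lemma A.2 (Uniform concentration).** *With probability at least $1-\delta/8$, for all intervals $I$ and all $w,w'\in W$,*
$$\|S_I(w)\|\le C\sigma\sqrt{|I|nr\Lambda},\qquad \|S_I(w)-S_I(w')\|\le CL(\|w-w'\|+\tau)\sqrt{|I|nr\Lambda}.$$

*Proof.* The recorded draws are independent and uniform. The function $h$ is centered, bounded by $\sigma$, and $2L$-Lipschitz in $w$.

If $r=d$, take a $(\tau/N)$-net of $W$ of size at most $(1+2N^3f/\sigma)^d\le e^{d\Lambda}$. Apply (12) with $x=3d\Lambda$ to every interval, column, net point and pair of net points. The total failure probability is at most $4MN^2e^{-\Lambda}$. Moving a point to the net changes $S_I$ by at most $2L\tau\le2\sigma$, so both bounds extend to $W$.

If $r=K$, write $S_I(w)=\sum_ib_ih(w;\xi_i)$, where $b$ is the centered vector of sample counts in $I$. By (12) and a union bound, $\|b\|_1\le\sqrt K\|b\|\le C\sqrt{|I|nK\Lambda}$ for all $I$. Both bounds follow. ∎

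**Lemma A.3 (Accuracy of replay).** *With probability at least $1-\delta/4$, the bounds of Lemma A.2 hold, $E_1\le C\sigma\sqrt{\Lambda/n}$, and for all $1\le j<J$,*
$$E_{j+1}\le C\sigma\sqrt{\frac{\Lambda}{n\min\{j,Q\}}}+CL\sum_{q}\frac1q\sum_{\max\{0,j-4q\}<t\le j}(\rho_t+\tau).$$

*Proof.* We use (12) with $x=\Lambda$ at most $CMN\Lambda$ times. Together with Lemma A.2, this gives the stated probability. The bound on $E_1$ is one such use. Let $\bar G_{q,k}$ be the average of $\nabla\mathcal L(a_j)$ over $j\in I_{q,k}$.

*Recorded means.* In the mean gradient of a window $I=I_{q,k}$, move each evaluation point to the start of its block. The noise terms $h(a_j;\xi)$ are then martingale differences. By (12), the mean differs from $\bar G_{q,k}$ by at most
$$\frac Lq\sum_{t\in I}\rho_t+C\sigma\sqrt{\frac{\Lambda}{qn}}.\tag{13}$$

*Replay differences.* Let $q<Q$, and consider a completed window $I=I_{q,k}$ with predecessor $I'=I_{q,k-1}$. Put $P=\sum_{t\in I'\cup I}(\rho_t+\tau)$. We show that
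$$\|D_{q,k}-(\bar G_{q,k}-\bar G_{q,k-1})\|\le CLP/q.\tag{14}$$

For a replay in block $j$ whose original draw was evaluated at $w^{\rm old}$, put
$$Z=\nabla\ell(a_j;\xi)-\nabla\ell(w^{\rm old};\xi).$$
The average of these $q^2\Lambda$ matrices is within $LP/q$ of $D_{q,k}$.

Let $\bar Z_j$ be the mean of $Z$ given the history before block $j$. Let $P_j$ be the part of the sum $P$ with $t<j$. Then $P_j$ is known before block $j$, and $\|Z\|\le2LP_j$. For a fixed $b$, the terms $\mathbf 1\{P_j\le b\}(Z-\bar Z_j)$ are martingale differences of norm at most $4Lb$. By (12), their average has norm at most $CLb/q$.

Apply this for $b=2^i\tau$ with $0\le i\le\Lambda$. Since $\tau\le P\le2Nf/L$, one of these values lies in $[P,2P)$, and for it all the indicators equal one. Hence $D_{q,k}$ is within $CLP/q$ of $\frac1q\sum_{j\in I}\bar Z_j$.

Next move each $w^{\rm old}$ to the start of its block. Up to an error $LP/q$, the matrix $\bar Z_j$ equals
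$$\nabla\mathcal L(a_j)-\bar G_{q,k-1}+\frac1{qn}\sum_{i\in I'}\big(S_{\{i\}}(a_j)-S_{\{i\}}(a_i)\big).$$
The last term is not centered, because $a_j$ depends on the recorded draws. We telescope it along the path:
$$\sum_{i\in I'}\big(S_{\{i\}}(a_j)-S_{\{i\}}(a_i)\big)=\sum_{t=\min I'}^{j-1}\big(S_{I'\cap[1,t]}(a_{t+1})-S_{I'\cap[1,t]}(a_t)\big).$$
Lemma A.2 holds uniformly over the points, so this has norm at most $CLP\sqrt{qnr\Lambda}$. Dividing by $qn$ and using $qr\Lambda\le n$ gives $CLP/q$. Averaging over $j\in I$ proves (14).

*Unrolling.* The matrices $\bar G_{q,k}$ satisfy the last two lines of (5) exactly, with $\bar G_{q,k}-\bar G_{q,k-1}$ in place of $D_{q,k}$. Starting from $\hat G_{1,j}$, the recursion enters scale $q$ at index $\lfloor j/q\rfloor$. There it uses at most two differences, which involve only blocks in $(j-4q,j]$. It ends at a recorded mean with $q=Q$ or $q>j/2$.

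Adding (13) and (14) along the recursion bounds $\|\hat G_{1,j}-\nabla\mathcal L(a_j)\|$. Passing from $a_j$ to $a_{j+1}$ adds at most $L\rho_j$, which gives the stated bound. ∎
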